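\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smax}{smax}

\title{Approximation analysis of narrow CNNs:\\ extracting any dictionary with polylogarithmically many channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A downsampling convolutional neural network (CNN) describes every patch of its input by one vector of channels. Li, Feng and Zhou extract $m$ linear features of a $d$-dimensional signal with about $\sqrt{md}$ channels, keeping every ReLU in its linear range. We show that active ReLUs make this number polylogarithmic. For every dictionary of $m$ unit vectors, $O(\eps^{-2}\log d\,\log(md))$ channels suffice to obtain all $m$ features within $\eps$, uniformly on the unit ball. No structure is assumed of the dictionary or of the input. For $m\le d$ and small fixed $\eps$ the bound is optimal up to one factor $\log d$, while linear CNNs need order $\sqrt{md}$ channels even for $\eps=1/2$. We deduce a nearly optimal approximation rate in the number of channels, governed by the Gaussian width of the gradients of the target function. We also obtain narrow CNN encoders for sparse signals and unions of affine spaces that amplify arbitrary noise by a factor close to one.
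\end{abstract}

\section{Introduction}

Deep convolutional neural networks (DCNNs) summarize larger and larger patches of a signal by a modest number of channels. The same filters are used at all positions, so a patch has to be summarized without knowing which part of the target it will be compared with. How many channels this takes is a basic question in the approximation theory of DCNNs.

Throughout, $|\cdot|$ is the Euclidean norm, $B^d$ is the unit ball of $\RR^d$, and $\sigma(u)=\max\{u,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. A fully connected ReLU network is a composition of affine maps with $\sigma$ applied between them, and it is \emph{shallow} if it has one hidden layer. The Gaussian width of a bounded set $A$ is
\[
\omega(A)=\mathbb E\sup_{a\in A}\la \xi,a\ra ,
\]
where $\xi$ is a standard Gaussian vector. A set of $M$ points in the unit ball has $\omega\le\sqrt{2\log M}$.

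Let $d=2^J$ with $J\ge1$. For $x\in\RR^d$ we write $x_{j,b}\in\RR^{2^j}$, $b=1,\dots,2^{J-j}$, for its consecutive patches of length $2^j$, and call them the patches of level $j$.

\begin{defn}\label{def}
A DCNN of \emph{trunk width} $n$ consists of $J$ stages. A stage is a convolutional layer of filter size $2$ and stride $2$, followed by any number of pointwise layers (filter size and stride $1$). Its last layer is affine and has at most $n$ channels, and its other layers are activated by $\sigma$. Equivalently, $h_0(x)_b=x_b$ and
\[
h_j(x)_b=\varphi_j\big(h_{j-1}(x)_{2b-1},\,h_{j-1}(x)_{2b}\big),\qquad j=1,\dots,J,
\]
where $b$ is the position and $\varphi_j$ is a fully connected ReLU network with at most $n$ outputs. The DCNN is \emph{narrow} if every layer has at most $3n$ channels. It is \emph{linear} if all $\varphi_j$ are affine.
\end{defn}

Thus $h_j(x)_b=\psi_j(x_{j,b})$ for a \emph{patch encoder} $\psi_j:\RR^{2^j}\to\RR^n$ that does not depend on $b$. A pointwise layer is a layer of filter size $2$ and stride $1$ whose second filter entries vanish. On compact sets the affine layers can be given a ReLU by shifting biases. So these networks are multi-channel DCNNs in the sense of \cite{LFZ}.

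Approximation by DCNNs of stride one is studied in \cite{Zhou,OS}. Those constructions do not reduce the dimension of the signal. Li, Feng and Zhou \cite{LFZ} treat filters of size and stride $2$. They compute the features $\la x,v^{(\ell)}\ra$ of any dictionary $v^{(1)},\dots,v^{(m)}$ exactly, using one channel at level $j$ for each dimension of the span of the patches of the dictionary. In general this is $\min\{2^j,md/2^j\}$ channels, so the first half of the network compresses nothing. They switch off the ReLUs by large biases, and their network is linear on its domain. Wang and Wu \cite{WW} use a dimension-free number of channels for functions of a few coordinates, and order $d$ channels for general functions.

Two aims are stated in \cite{LFZ}. One is to show that DCNNs are more powerful than linear transformations. The other is to understand how DCNNs obtain sparse representations of signals
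\begin{equation}\label{model}
x=\sum_{\ell=1}^m\alpha_\ell v^{(\ell)}+\text{noise},\qquad \alpha\text{ sparse}.
\end{equation}
We address both, as questions of expressive power.

The paper makes three contributions. First, ReLU reduces the number of channels needed to approximate \emph{linear} features from polynomial to polylogarithmic in $d$, for every dictionary, and our bound is nearly optimal (Theorems \ref{main} and \ref{lower}). Second, we give a nearly optimal approximation rate in the number of channels for general functions (Theorem \ref{func}). It applies, for example, to all Barron functions. Third, a narrow DCNN encodes every signal \eqref{model} so that the sparse part is recovered with error essentially equal to the norm of the noise (Theorem \ref{affine}). A linear transformation can need order $d$ measurements for this.

\section{Linear feature extraction by narrow DCNNs}

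\subsection{The case of 1D-CNN with stride 2}

\begin{thm}\label{main}
Let $0<\eps<1$ and $v^{(1)},\dots,v^{(m)}\in B^d$. There are a DCNN of trunk width
\[
n\le C\eps^{-2}\,\log d\;\log(2md)
\]
and vectors $a^{(1)},\dots,a^{(m)}$ of norm at most $2$ such that $|h_J(x)|\le5$ and
\begin{equation}\label{goal}
\big|\la h_J(x),a^{(\ell)}\ra-\la x,v^{(\ell)}\ra\big|\le\eps,\qquad \forall\,x\in B^d,\ \ell=1,\dots,m.
\end{equation}
The network can be chosen to have either one of the following properties.
\begin{enumerate}
\item[(a)] It is narrow.
\item[(b)] It has depth at most $P$ and at most $md\,P$ nonzero parameters, where $P=(2\eps^{-1}\log(2md))^{C}$.
\end{enumerate}
\end{thm}

The construction and part (a) are in Appendix A, and part (b) is in Appendix B. Each stage solves a regularized sparse coding problem over the patches of the dictionary and passes on a short code of the solution. The error made on a patch is paid for by the energy that the stage removes from that patch. The total energy is bounded, and this controls the errors of all stages together.

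In (a) the stages may be very deep. In (b) their hidden pointwise layers are wide, only the outputs of the stages are short, and the depth and parameter count are those of \cite{LFZ} up to the factor $P$. Some such cost is needed at moderate precision. Indeed, $B^d$ contains $2^d$ points at mutual distance at least $1/2$, so for $\eps<1/4$ it takes about $d$ bits to describe the network for a single feature.

\subsection{Lower bounds on the number of channels}

Define the \emph{error} of a network on a dictionary as
\[
\inf_{\Psi_1,\dots,\Psi_m}\ \max_\ell\ \sup_{x\in B^d}\big|\Psi_\ell(h_J(x))-\la x,v^{(\ell)}\ra\big| ,
\]
where the $\Psi_\ell$ are arbitrary functions. If $x\in B^d$ and $h_j(x)=h_j(-x)$ for some $j$, then the error is at least $\max_\ell|\la x,v^{(\ell)}\ra|$.

\begin{thm}\label{lower}
Let $m$ be a power of $2$, and let $T_0$ be the largest power of $2$ not exceeding $\min\{\sqrt{md},d\}$.
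\begin{enumerate}
\item[(i)] There is a dictionary of $m$ unit vectors on which every linear DCNN of trunk width $n<T_0$ has error at least $\sqrt{1-n/T_0}$.
\item[(ii)] For every $n\le cT_0$ there is a dictionary of $m$ unit vectors on which every DCNN of trunk width $n$ has error at least
\[
c\,\min\Big\{1,\sqrt{n^{-1}\log(md/n^2)}\Big\}.
\]
This remains true if the $\varphi_j$ are arbitrary continuous maps.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T=2^j\le d$ and $Q=d/T$. Let $\U$ be a set of unit vectors in $\RR^T$ whose cardinality divides $mQ$. We form a dictionary of unit vectors by letting its $mQ$ patches $v^{(\ell)}_{j,b}$ run through the vectors $u/\sqrt Q$, $u\in\U$, each equally often.

(i) Take $T=T_0$ and let $\U$ be the standard basis. The encoder $\psi_j$ is affine. Let $\Pi$ be the orthogonal projection onto the kernel of its linear part, and let $x^{(\ell)}$ have patches $\Pi v^{(\ell)}_{j,b}$. Then $\la x^{(\ell)},v^{(\ell)}\ra=|x^{(\ell)}|^2$. The mean of this quantity over $\ell$ is $\operatorname{tr}\Pi/T\ge1-n/T$. For an $\ell$ that maximizes it, the two inputs $\pm x^{(\ell)}/|x^{(\ell)}|$ have the same $h_j$ and give the bound.

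(ii) We begin with an observation. Let $q\ge16$ be a power of $2$, and let $I\subset\{\pm q^{-1/2}\}^q$ have at least $2^q/4$ elements. Since
\[
\sum_{i<q/4}\binom qi\le2^qe^{-q/8}<2^q/4,
\]
the Sauer--Shelah lemma gives $q/4$ coordinates on which $I$ takes every sign pattern. By Kashin's theorem \cite{Kashin}, the vectors supported on these coordinates contain a subspace of half their dimension on which $|z|_1\ge c\sqrt q\,|z|$. Hence, for an absolute constant $c_1>0$,
\begin{equation}\label{kashin}
\max_{u\in I}\la u,z\ra\ge c_1|z|\quad\text{on a subspace of dimension }q/8 .
\end{equation}

Choose $T=2^j$ with $24n<T\le48n$. Let $q$ be the largest power of $2$ not exceeding $\min\{T,\log_2(md/T^2)\}$. As $n\le cT_0$, we have $T\le d$, $q\ge16$ and $q\ge c\min\{n,\log(md/n^2)\}$. Split the coordinates of $\RR^T$ into $T/q$ blocks of size $q$. Let $\U$ consist of all vectors with entries $\pm q^{-1/2}$ on one block and zeros elsewhere. Its cardinality $2^qT/q$ is a power of $2$ and is at most $mQ$, so it divides $mQ$.

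Given a network, put
\[
Z=\big\{p\in\RR^T:\ |p|=1,\ \psi_j(p/\sqrt Q)=\psi_j(-p/\sqrt Q)\big\}.
\]
By the Borsuk--Ulam theorem, $Z$ meets every subspace of dimension greater than $n$. Call $u\in\U$ \emph{exposed} if $\la u,p\ra\ge\theta:=c_1\sqrt{q/T}$ for some $p\in Z$.

We claim that at least half of $\U$ is exposed. Otherwise, in at least a third of the blocks, at least a quarter of the vectors are unexposed. Apply \eqref{kashin} to the unexposed vectors of each such block. The direct sum of the resulting subspaces has dimension at least $T/24>n$, so it contains some $p\in Z$. One block of $p$ has norm at least $\sqrt{q/T}$. By \eqref{kashin}, some unexposed $u$ satisfies $\la u,p\ra\ge\theta$, a contradiction.

It follows that for some $\ell$ at least half of the vectors $\sqrt Q\,v^{(\ell)}_{j,b}$ are exposed. At these positions set $x_{j,b}=p_b/\sqrt Q$, where $p_b\in Z$ exposes the patch, and set $x_{j,b}=0$ elsewhere. Then $x\in B^d$, $h_j(x)=h_j(-x)$ and $\la x,v^{(\ell)}\ra\ge\theta/2$.
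\end{proof}

For $m\le d$ and $d^{-1/8}\le\eps\le c$, the two theorems give the following values for the least trunk width that works for all dictionaries of size $m$.
\begin{center}
\begin{tabular}{l|l}
exact extraction, any continuous stages & $\asymp\sqrt{md}$\\
error $\eps$, linear stages & $\asymp\sqrt{md}$\\
error $\eps$, ReLU stages & between $c\,\eps^{-2}\log d$ and $C\eps^{-2}\log^2d$
\end{tabular}
\end{center}
The upper bounds in the first two rows are from \cite{LFZ}.

\begin{remark}
The same advantage holds over linear transformations without convolutional structure. Suppose the dictionary is orthonormal and $\Pi$ projects onto the kernel of a linear map into $\RR^n$, $n<m$. Then $\sum_\ell|\Pi v^{(\ell)}|^2\ge m-n$, so the error is at least $\sqrt{1-n/m}$. Obtaining all $d$ coefficients in a real Fourier or wavelet basis within $\eps$ therefore takes $(1-\eps^2)d$ linear measurements, but only $O(\eps^{-2}\log^2d)$ channels.
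\end{remark}

\subsection{The case of mixed kernel sizes and 2D CNNs}

Now let stage $j$ begin with a convolution of stride $s_j\ge2$ and filter size $s_j$ in 1D, or $s_j\times s_j$ in 2D. The input has side length $s_1\cdots s_J$. Let $D$ be its number of entries, and let $\kappa=\max_js_j$ in 1D and $\kappa=\max_js_j^2$ in 2D.

\begin{thm}\label{mixed}
For $0<\eps<1$ and any $m$ vectors in $B^D$, there is such a DCNN satisfying \eqref{goal} on $B^D$, with trunk width $n\le C\eps^{-2}J\log(2mD)$ and at most $(\kappa+1)n$ channels in every layer.
\end{thm}

\begin{proof}
The proof in Appendix A uses two facts about patches. Those of a given level partition the input. Each patch of level $j$ is made of patches of level $j-1$ in one fixed arrangement. Both facts hold here. The maps $\varphi_j$ now have at most $\kappa n$ inputs, which changes $3n$ into $(\kappa+1)n$.
\end{proof}

\section{Approximation Analysis}

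In this section a narrow DCNN is followed by a shallow network, whose width we do not restrict. We use the classical fact that shallow ReLU networks approximate continuous maps uniformly on compact sets.

We say that a bounded set $\G\subset\RR^d$ \emph{controls} $F:B^d\to\RR$ if
\[
|F(x)-F(x')|\le\sup_{g\in\G}|\la g,x-x'\ra|,\qquad\forall\,x,x'\in B^d.
\]
A $C^1$ function is controlled by the set of its gradients. The Gaussian width of that set is the gradient complexity of Eldan \cite{Eldan}. We need the majorizing measure theorem \cite[Chapter 2]{Tal} in the following form.

\begin{lem}\label{tal}
Every finite $\G\subset\RR^d$ has subsets $\G_i$, $i\ge0$, of cardinality at most $2^{2^i}$ such that $\sum_{i\ge0}2^{i/2}\dist(g,\G_i)\le C\omega(\G)$ for all $g\in\G$.
\end{lem}

\begin{thm}\label{func}
Suppose $F$ is controlled by a set $\G\subset B^d$ with $\omega(\G)\le w$. For every $n$ there are a narrow DCNN of trunk width $n$ and a shallow network $\Psi$ such that
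\[
\sup_{x\in B^d}|\Psi(h_J(x))-F(x)|\le C\sqrt{\log d}\ \frac{w+\sqrt{\log d}}{\sqrt n}.
\]
Conversely, for every $w\ge0$ and $n\le cd^{1/4}$ there is such an $F$ for which the left side is at least
\[
c\,\min\Big\{1,\frac{w+\sqrt{\log d}}{\sqrt n}\Big\}
\]
for all continuous stages of trunk width $n$ and all functions $\Psi$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Put $\eps=CJ/\sqrt n$. If $\eps\ge1$, the constant $F(0)$ suffices, so assume $\eps<1$. Replace $\G$ by a finite $\eps$-dense subset. This adds at most $2\eps$ to the inequality that defines control.

Take the sets $\G_i$ of Lemma \ref{tal}, with $\G_i=\G$ for large $i$, and let $g_i$ be a point of $\G_i$ nearest to $g$. Fix $i_0$ with $J\le2^{i_0}<2J$. Let $\V=\bigcup_{i\ge i_0}\V_i$, where $\V_{i_0}=\G_{i_0}$ and
\[
\V_i=\Big\{2^{(i_0-i)/2}\frac{g_i-g_{i-1}}{|g_i-g_{i-1}|}:\ g\in\G,\ g_i\ne g_{i-1}\Big\},\qquad i>i_0 .
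\]
This is a finite subset of $B^d$. Writing $g=g_{i_0}+\sum_{i>i_0}(g_i-g_{i-1})$, we get
\begin{equation}\label{ctrl}
|F(x)-F(x')|\le L\max_{v\in\V}|\la v,x-x'\ra|+2\eps,\qquad L=1+Cw/\sqrt J .
\end{equation}

We apply Proposition \ref{general} of Appendix A to $\V$. The set $\V_i$ contributes at most $2^J2^{2^{i+1}}\le2^{3\cdot2^i}$ vectors to each patch set $\U_j$ defined there, and they have norm at most $2^{(i_0-i)/2}$. For $\lambda\ge3$ the union bound gives
\[
\mathbb P\Big(\max_{u\in\U_j}\la\xi,u\ra>\lambda2^{i_0/2}\Big)\le\sum_{i\ge i_0}2^{3\cdot2^i}e^{-\lambda^22^i/2}\le Ce^{-\lambda^2/4}.
\]
Hence $\omega(\U_j)\le C\sqrt J$. By the choice of $\eps$, the proposition yields a narrow DCNN of trunk width $n$ and vectors $a_v$ with $|\la h_J(x),a_v\ra-\la x,v\ra|\le\eps$ for $v\in\V$ and $x\in B^d$. The function
\[
\Psi_0(z)=\inf_{x'\in B^d}\Big(F(x')+L\max_{v\in\V}|\la x',v\ra-\la z,a_v\ra|\Big)
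\]
is Lipschitz. Taking $x'=x$ gives $\Psi_0(h_J(x))\le F(x)+L\eps$, and \eqref{ctrl} gives $\Psi_0(h_J(x))\ge F(x)-(L+2)\eps$. It remains to approximate $\Psi_0$ within $\eps$ by a shallow network.

\emph{Lower bound.} If $w\le3\sqrt J$, use Theorem \ref{lower}(ii) with $m=1$. A linear function is controlled by a single vector, which has Gaussian width $0$.

Otherwise choose $T=2^j\in(n,2n]$, and let $q$ be the largest power of $2$ not exceeding $\min\{T,w^2/8\}$. Split $\RR^T$ into blocks of $q$ coordinates. Let $u_1,\dots,u_M$ be the union of $1/2$-nets of the unit spheres of the blocks, with $M\le T5^q$. Then $2\log M\le w^2$ and
\[
\max_i\la u_i,p\ra\ge\tfrac12\sqrt{q/T}\,|p|,\qquad\forall\,p\in\RR^T.
\]
As $\log M\le6n\le cd$, there are unit vectors $u'_1,\dots,u'_M\in\RR^{d/2}$ with mutual inner products at most $1/2$. Let $\G$ consist of the vectors $(u_i,0,u_i')/\sqrt2\in\RR^d$, and let $F(x)=\max_{g\in\G}\la g,x\ra$. Then $\G$ controls $F$ and $\omega(\G)\le w$.

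The Borsuk--Ulam theorem gives $p\in\RR^T$ with $|p|=1/5$ and $\psi_j(p)=\psi_j(-p)$. Let $i$ maximize $\la u_i,p\ra$, and put $x_\pm=(\pm p,0,\frac45u'_i)\in B^d$. These two inputs have the same $h_j$. At both, the maximum defining $F$ is attained at the index $i$, because $\frac15+\frac25\le\frac45-\frac15$. Therefore
\[
F(x_+)-F(x_-)=\sqrt2\,\la u_i,p\ra\ge c\min\{1,w/\sqrt n\}.\qedhere
\]
\end{proof}

\begin{cor}\label{examples}
Narrow DCNNs of trunk width $n$, followed by shallow networks, attain the following uniform errors on $B^d$.
\begin{enumerate}
\item[(i)] $C\sqrt{n^{-1}\log d\,\log(2md)}$ for $F(x)=f(Vx)$, where $V$ has $m$ rows in $B^d$ and $f$ is $1$-Lipschitz for the maximum norm.
\item[(ii)] $C\sqrt{n^{-1}\log d\,(m+\log d)}$ for $F(x)=f(Vx)$, where $V$ has $m$ orthonormal rows and $f$ is $1$-Lipschitz for the Euclidean norm.
\item[(iii)] $Cn^{-1/2}\log d$ for every Barron function $F(x)=\int\sigma(\la a,x\ra+b)\,d\nu(a,b)$, where $\nu$ is a signed measure on $B^d\times[-1,1]$ of total variation at most $1$.
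\end{enumerate}
\end{cor}

\begin{proof}
For (i) let $\G$ be the set of rows of $V$. For (ii) let $\G$ be the unit ball of their span, which has $\omega\le\sqrt m$.

For (iii) we may assume $n<d$, since otherwise the network can retain its whole input. Sample $n$ neurons from $\nu$, as in \cite{Barron}. By symmetrization and the contraction inequality for Rademacher sums, the expected uniform error of their signed average $F_n$ is at most $8/\sqrt n$. Now apply (i) to $F_n$ with $m=n$.
\end{proof}

Each of these classes contains all linear functionals of norm one. By Theorem \ref{lower}(i), linear DCNNs of trunk width at most $\sqrt d/4$ have worst-case error at least $1/\sqrt2$ on each of them. Class (i) with $m=d$ contains the shift-invariant detector $\max_i|\la x,\operatorname{shift}_iv\ra|$ of any template $v\in B^d$, where the shifts are cyclic. So $O(\eps^{-2}\log^2d)$ channels preserve this invariance within $\eps$ despite the downsampling.

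We next consider data near a union of affine spaces. The spaces may intersect, and the noise is arbitrary. We use Dugundji's extension \cite{Dug}.

\begin{lem}\label{dug}
Let $Y\subset\RR^a$ be closed and nonempty. Every continuous $f:Y\to\RR^b$ has a continuous extension $\tilde f$ to $\RR^a$ with
\[
\tilde f(x)\in\conv\{f(y):\ y\in Y,\ |x-y|\le3\dist(x,Y)\}.
\]
\end{lem}

To obtain the constant $3$, cover the complement of $Y$ by the balls with centre $x'\notin Y$ and radius $\dist(x',Y)/2$. Attach to each ball the value of $f$ at a point of $Y$ nearest to $x'$, and average these values with a subordinate partition of unity.

\begin{thm}\label{affine}
Let $X\subset\RR^d$ be a union of $N$ affine subspaces of dimension at most $s$, and let $0<\eta<1$. For every compact $\Omega\subset\RR^d$ and every $\tau_0>0$, there are a narrow DCNN of trunk width
\[
n\le C\eta^{-1}\log d\,\big(s+\log(2Nd)\big)
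\]
and a shallow network $\Psi$ with values in $\RR^d$ such that
\begin{equation}\label{io}
|\Psi(h_J(x))-p|\le(1+\eta)|x-p|+\tau_0,\qquad\forall\,x\in\Omega,\ p\in X.
\end{equation}
\end{thm}

\begin{proof}
Fix a level $j$, and let $X_j$ be the set of level-$j$ patches of points of $X$. It is a union of at most $Nd$ affine subspaces of dimension at most $s$. So $X_j-X_j$ lies in a union of at most $(Nd)^2$ nonzero linear subspaces of dimension at most $2s+1$. Let $\U$ be a symmetric union of $1/2$-nets of their unit spheres, of cardinality at most $2(Nd)^25^{2s+1}$. With $K=\conv\U$ we have
\[
p-p'\in2|p-p'|K,\qquad p,p'\in X_j .
\]
Put $\delta^2=c\eta/J$ with $\delta\le1/4$. Lemma \ref{gauss} in Appendix A gives a $\delta$-adapted matrix $G$ with $k\le C\delta^{-2}(s+\log(2Nd))$ rows. By the inclusion above,
\[
\tfrac12|p-p'|\le|Gp-Gp'|\le2|p-p'|,\qquad p,p'\in X_j .
\]

Use Lemma \ref{dug} to extend the identity of $X_j$ to a map $f_1$, and to extend $G^{-1}:GX_j\to X_j$ to a map $f_2$. For $r\in\RR^{2^j}$ set $\zeta=Gf_1(r)$ and $o=f_2(\zeta)$.

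Let $p\in X_j$ be arbitrary and let $a=|r-p|$. The point $f_1(r)$ is a convex combination of points of $X_j$ within $4a$ of $p$. Hence $|\zeta-Gp|\le8a$. In turn, $o$ is a convex combination of points $p'\in X_j$ with $|Gp'-Gp|\le32a$, and so with $|p'-p|\le64a$. Consequently
\[
p-o\in128aK,\qquad |r-o|\le65a .
\]

Take $\Phi=D\circ E$ from Lemma \ref{key}, with a parameter $\tau>0$, and put $\Phi_j'(r)=o+\Phi(r-o)$. This map factors continuously through $(\zeta,E(r-o))\in\RR^{3k+2}$. Applying \eqref{fejer} to $r-o$ and $p-o$ gives
\[
|\Phi'_j(r)-p|^2\le(1+C\delta^2)|r-p|^2+\tau^2,\qquad\forall\,r\in\RR^{2^j},\ p\in X_j .
\]

Let $x^{(0)}=x$, and obtain $x^{(j)}$ by applying $\Phi'_j$ to every level-$j$ patch of $x^{(j-1)}$. Summing over patches and iterating over levels, we find for all $p\in X$
\[
|x^{(J)}-p|^2\le(1+C\delta^2)^J\big(|x-p|^2+Jd\tau^2\big).
\]
We choose $c$ so that $(1+C\delta^2)^J\le1+\eta$, and take $\tau$ small. As in the proof of Proposition \ref{general}, $x^{(J)}$ is a continuous function of the output of $J$ continuous stages of trunk width $3k+2$, and these stages can be replaced by narrow ReLU stages. Finally we approximate the last decoder by a shallow network.
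\end{proof}

\begin{remark}
For the model \eqref{model} with $s$-sparse $\alpha$ we have $N=\binom ms$. Thus $O(\eta^{-1}\log d\,(s\log(em/s)+\log d))$ channels suffice for \eqref{io}, for any dictionary. Linear encoders cannot do this even for $s=1$ and the standard basis, by an argument from \cite{CDD}. If $\Pi$ projects onto the kernel of a linear map into $\RR^n$, then $|e_i-\Pi e_i|^2\le n/d$ for some $i$. The inputs $\pm\Pi e_i\in B^d$ have the same code, so \eqref{io} with $p=\pm e_i$ forces $1\le2\sqrt{n/d}+\tau_0$.
\end{remark}

\begin{remark}
Suppose a compact manifold $\mathcal M$ has a $\tau_0$-net of at most $(A/\tau_0)^m$ points. Apply Theorem \ref{affine} to this net with $s=0$ and $\eta=1/2$. We obtain one DCNN with $O(\log d\,(m\log(A/\tau_0)+\log d))$ channels that serves all $1$-Lipschitz functions $F$ on $\mathcal M$. Composing $\Psi\circ h_J$ with a $1$-Lipschitz extension of $F$ recovers $F(p)$ within $2|x-p|+4\tau_0$, for all $p\in\mathcal M$ and $x\in\Omega$.
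\end{remark}

\section{Discussion and Conclusion}

The patch-span dimensions in \cite{LFZ} are the tensor-train ranks \cite{Osel} of the dictionary. Random tensor-train sketches \cite{Ahle,CDF} are linear DCNNs with few channels, but their guarantees concern inputs or low-dimensional subspaces fixed before the sketch is drawn. Theorem \ref{lower}(i) shows that no linear construction of this size works on the whole ball. Poggio et al.\ \cite{Poggio} explain the efficiency of deep networks by assuming that the target is a composition, along a tree, of functions of few variables. Corollary \ref{examples} shows that every Barron function is within $\eps$ of such a composition on the fixed dyadic tree, with one function of $O(\eps^{-2}\log^2d)$ variables per level. Papyan, Romano and Elad \cite{PRE} interpret CNNs as layered sparse coding under sparsity and incoherence assumptions. Theorem \ref{main} needs neither.

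When the encoder sees the whole signal at once, the advantage of nonlinear encoding is known. Estimate \eqref{goal} with a code of length $O(\eps^{-2}\log(2m))$ is then a bound on Kolmogorov widths, going back to Kashin \cite{Kashin} and Carl and Pajor \cite{CP}. It also underlies terminal embeddings \cite{MMMR,NN}, from which we take the duality argument in Lemma \ref{gauss}. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} combine a random projection with extension theorems to obtain stable encoders and decoders. Our construction of the point $o$ in Theorem \ref{affine} follows their idea.

In a DCNN, however, the signal is recompressed $\log_2d$ times by maps that do not know their position. A constant loss at each stage would become a power of $d$. Lemma \ref{key} is the new ingredient that prevents this. Charging errors to a loss of mass or energy is familiar from mergeable summaries such as Misra--Gries and Frequent Directions \cite{Merge,FD}. The lemma provides such a summary for an arbitrary dictionary, with a short real code that depends continuously on the input. The use of the Borsuk--Ulam theorem for lower bounds comes from \cite{DHM}, and the unrolling of iterations into a network follows \cite{GL}.

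In conclusion, polylogarithmically many channels let a downsampling CNN retain every feature of a dictionary of polynomial size, and this requires the nonlinearity. We have not closed the factor $\log d$ between Theorems \ref{main} and \ref{lower}(ii), so we do not know whether the errors of different stages must accumulate. We bound the total size of the network only in Theorem \ref{main}(b), and we make no claim about training.

\section{Appendix A}

Let $\U=-\U\subset B^T$ be a set of $M\ge2$ vectors, and let $U$ be the matrix with these rows. Put
\[
K=\conv\U,\qquad \|r\|_\U=\max_{u\in\U}\la u,r\ra=|Ur|_\infty .
\]
Let $0<\delta\le1/4$. A matrix $G\in\RR^{k\times T}$ is \emph{$\delta$-adapted} if $\big||Gg|-|g|\big|\le\delta$ for all $g\in K$.

\begin{lem}\label{gauss}
If $k\ge C\omega(\U)^2/\delta^2$, there is a $\delta$-adapted $G$ of operator norm at most $\sqrt{3T}$. For any $\delta$-adapted $G$ and any $e\in\RR^T$, there is $z\in\RR^k$ with
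\begin{equation}\label{dual}
|z|\le|e|,\qquad\|e-G^Tz\|_\U\le\delta|e| .
\end{equation}
\end{lem}

\begin{proof}
Let $G$ have independent $N(0,1/k)$ entries. The matrix deviation inequality \cite[Theorem 9.1.1]{Ver} states that
\[
\mathbb E\sup_{g\in K}\big||Gg|-|g|\big|\le C\omega(K)/\sqrt k
\]
for symmetric $K$. Here $\omega(K)=\omega(\U)$. The squared Frobenius norm of $G$ has mean $T$. Markov's inequality now gives the first claim. For the second, as in \cite[Lemma 3.1]{NN}, the minimax theorem gives
\[
\min_{|z|\le|e|}\max_{g\in K}\big(\la g,e\ra-\la Gg,z\ra\big)=\max_{g\in K}\big(\la g,e\ra-|e||Gg|\big)\le\delta|e| .\qedhere
\]
\end{proof}

All our nonlinear maps come from one minimization problem. Put $\beta=\delta^{-2}\log M$. For $f\in\RR^\U$ let
\[
\smax(f)=\beta^{-1}\log\sum_{u\in\U}e^{\beta f_u}.
\]
Its gradient $\pi(f)$ is a probability vector. The entropy of $\pi(f)$ is at most $\log M$, and so
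\begin{equation}\label{soft}
\max_uf_u\le\smax(f)\le\la\pi(f),f\ra+\delta^2 .
\end{equation}
Call $f$ \emph{odd} if $f_{-u}=-f_u$. For odd $f$ we have $\smax(f)\ge|f|_\infty\ge0$.

Let $A$ be $U$ or $UG^T$, let $f$ be odd, and let $\mu>0$. Then $f-Ay$ is odd for every $y$, and
\[
y\mapsto\mu|y|^2+\smax(f-Ay)^2
\]
is smooth and strongly convex. We write $\mathcal S(A,f,\mu)=(y,t,\pi)$, where $y$ is its minimizer, $t=\smax(f-Ay)$ and $\pi=\pi(f-Ay)$. These depend smoothly on $f$. Stationarity, \eqref{soft} and minimality give
\begin{align}
&\mu y=tA^T\pi,\qquad |f-Ay|_\infty\le t,\label{P1}\\
&\mu|y|^2+t^2\le\mu|y'|^2+\big(|f-Ay'|_\infty+\delta^2\big)^2\qquad\text{for all }y'.\label{P2}
\end{align}

\begin{lem}\label{key}
Let $G\in\RR^{k\times T}$ be $\delta$-adapted, let $\tau>0$, and put $C_0=3300$. There are continuous maps $E:\RR^T\to\RR^{2k+2}$ and $D:\RR^{2k+2}\to\RR^T$ such that $\Phi=D\circ E$ satisfies
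\begin{equation}\label{energy}
\|r-\Phi(r)\|_\U^2\le C_0\delta^2\Big(|r|^2-|\Phi(r)|^2+2\delta^2(|r|^2+\tau^2)\Big),\qquad\forall\,r\in\RR^T.
\end{equation}
Moreover, for $\lambda\ge0$ and $p\in\lambda K$,
\begin{equation}\label{fejer}
|\Phi(r)-p|^2\le|r-p|^2+2\delta^2(|r|^2+\tau^2)+C_0\delta^2\lambda^2 .
\end{equation}
\end{lem}

\begin{proof}
We first encode vectors with $|r|\le1$ by $2k+1$ numbers. Put $A=UG^T$.

\emph{Step 1: shrinkage.} Let $(y,t,\pi)=\mathcal S(U,Ur,\delta^2)$ and $g=U^T\pi\in K$. By \eqref{P1}, and by \eqref{P2} with $y'=r$,
\begin{equation}\label{step1}
y=t\delta^{-2}g,\qquad\|r-y\|_\U\le t,\qquad\delta^2|y|^2+t^2\le\delta^2|r|^2+\delta^4 .
\end{equation}
To transmit $y$ with an error of order $t$, we must transmit $g$ with an error of order $\delta^2$. Each of the next two steps gains one factor $\delta$.

\emph{Step 2: a linear code with a nonlinear decoder.} Let $z_1=Gg=A^T\pi$. From $z_1$ alone compute
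\[
(y_2,t_2,\pi_2)=\mathcal S(A,Az_1,\delta^2),\qquad\gamma=t_2/\delta^2,\qquad\hat g=\gamma U^T\pi_2 .
\]
By \eqref{P1}, $G\hat g=y_2=\gamma A^T\pi_2$. By \eqref{soft},
\[
\la z_1,z_1-y_2\ra=\la\pi,A(z_1-y_2)\ra\le t_2,\qquad
\la y_2,z_1-y_2\ra=\gamma\la\pi_2,A(z_1-y_2)\ra\ge\gamma(t_2-\delta^2).
\]
Subtracting gives $|z_1-y_2|^2\le\delta^2\gamma(2-\gamma)$. Hence $0\le\gamma\le2$ and $|G(g-\hat g)|\le\delta$. In particular $g-\hat g\in3K$. Since $G$ is $\delta$-adapted, $|g-\hat g|\le4\delta$.

\emph{Step 3: a nonlinear code with a linear decoder.} Let $(z_2,t_3,\pi_3)=\mathcal S(A,U(g-\hat g),\delta^2)$. In \eqref{P2} take for $y'$ the vector that \eqref{dual} provides for $e=g-\hat g$. This gives $t_3^2\le16\delta^4+25\delta^4$, and therefore
\[
\|g-\hat g-G^Tz_2\|_\U\le7\delta^2 .
\]
The code of $r$ is $(t,z_1,z_2)$.

\emph{Step 4: decoding with control of the energy.} The decoder recomputes $\hat g$ from $z_1$ and forms $\tilde y=t\delta^{-2}(\hat g+G^Tz_2)$. Then $\|y-\tilde y\|_\U\le7t$, but $|\tilde y|$ may be large. The decoder therefore computes
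\[
(y_4,t_4,\pi_4)=\mathcal S(U,U\tilde y,100\delta^2)
\]
and returns $y_4$. By \eqref{P2} with $y'=y$, and then by \eqref{step1},
\[
100\delta^2|y_4|^2+t_4^2\le100\delta^2|y|^2+98t^2+2\delta^4\le100\delta^2|r|^2-2t^2+102\delta^4 .
\]
Thus $2t^2+t_4^2\le100\delta^2(|r|^2-|y_4|^2+2\delta^2)$. We also have $\|r-y_4\|_\U\le8t+t_4$, and $(8t+t_4)^2\le33(2t^2+t_4^2)$ by the Cauchy--Schwarz inequality. Hence
\[
\|r-y_4\|_\U^2\le C_0\delta^2\big(|r|^2-|y_4|^2+2\delta^2\big).
\]
The formulas of the decoder are defined and continuous for all $(t,z_1,z_2)\in\RR^{2k+1}$.

For general $r$, put $\rho=(|r|^2+\tau^2)^{1/2}$. Let $E(r)$ consist of $\rho$ and the code of $r/\rho$, and let $D$ multiply the decoded vector by $\rho$. This proves \eqref{energy}.

Finally, let $p\in\lambda K$ and $\theta=\|r-\Phi(r)\|_\U$. By \eqref{energy},
\[
|\Phi(r)-p|^2-|r-p|^2=|\Phi(r)|^2-|r|^2+2\la r-\Phi(r),p\ra\le2\delta^2(|r|^2+\tau^2)-\frac{\theta^2}{C_0\delta^2}+2\lambda\theta .
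\]
Maximizing over $\theta$ gives \eqref{fejer}.
\end{proof}

\begin{prop}\label{general}
Let $\V\subset B^d$ be finite, and define its patch sets by
\[
\U_j=\big\{\pm|v|\,v_{j,b}/|v_{j,b}|:\ v\in\V,\ v_{j,b}\ne0\big\},\qquad j=1,\dots,J.
\]
Suppose $W\ge1$ and $\omega(\U_j)\le W$ for all $j$. For $0<\eps<1$ there are a narrow DCNN of trunk width $n\le CW^2J/\eps^2$ and vectors $a_v$ with $|a_v|\le2$, such that $|h_J(x)|\le5$ and
\[
|\la h_J(x),a_v\ra-\la x,v\ra|\le\eps,\qquad\forall\,x\in B^d,\ v\in\V.
\]
\end{prop}

\begin{proof}
We may assume that $\V$ is nonempty and $0\notin\V$. Let $\delta=c\eps/\sqrt J$ with $c\le1/4$, let $\tau^2=1/d$, and let $k=\lceil CW^2/\delta^2\rceil$. For each $\U_j$ take $G_j$ from Lemma \ref{gauss} and $\Phi_j=D_j\circ E_j$ from Lemma \ref{key}. Define continuous stages of trunk width $n=2k+2$ by
\[
\varphi_1=E_1,\qquad\varphi_j(\zeta,\zeta')=E_j\big(D_{j-1}(\zeta),D_{j-1}(\zeta')\big),\quad j\ge2 .
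\]
Let $x^{(0)}=x\in B^d$, and obtain $x^{(j)}$ by applying $\Phi_j$ to every level-$j$ patch of $x^{(j-1)}$. By induction, $x^{(j)}_{j,b}=D_j(h_j(x)_b)$.

Put
\[
e_j=|x^{(j)}|^2+1,\qquad S_j=\sum_b\big\|x^{(j-1)}_{j,b}-x^{(j)}_{j,b}\big\|_{\U_j}^2 .
\]
Summing \eqref{energy} over the at most $d$ patches gives
\[
0\le S_j\le C_0\delta^2\big((1+2\delta^2)e_{j-1}-e_j\big).
\]
Since $e_0\le2$ and $\delta^2J\le1/4$, we get $e_j\le2(1+2\delta^2)^J\le4$. Summing over $j$,
\[
\sum_{j=1}^JS_j\le C_0\delta^2\big(e_0-e_J+8\delta^2J\big)\le3C_0\delta^2 .
\]
For $v\in\V$ and $r\in\RR^{2^j}$ we have $|\la v_{j,b},r\ra|\le(|v_{j,b}|/|v|)\|r\|_{\U_j}$. We apply the Cauchy--Schwarz inequality over $b$ and then over $j$, and obtain
\begin{equation}\label{tele}
|\la v,x-x^{(J)}\ra|\le\sum_{j=1}^J\sqrt{S_j}\le\delta\sqrt{3C_0J}.
\end{equation}

We next make the read-out linear. Note that $\U_J=\pm\V$, and let $U_J$ be its matrix. Append to $\varphi_J$ the decoder $D_J$, which yields $x^{(J)}$, and then the map $x^{(J)}\mapsto z$, where
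\[
(z,t,\pi)=\mathcal S\big(U_JG_J^T,\,U_Jx^{(J)},\,\delta^2\big).
\]
As $|x^{(J)}|\le2$, \eqref{P2} and \eqref{dual} give $\delta^2|z|^2+t^2\le13\delta^2$. So $|z|\le4$. With $a_v=G_Jv$ we have $|a_v|\le2$ and $|\la z,a_v\ra-\la x^{(J)},v\ra|\le4\delta$. Together with \eqref{tele}, the total error is at most $\eps/2$ when $c$ is small.

It remains to pass to ReLU stages. By Hanin and Sellke \cite[Theorem 1]{HS}, every continuous map $\RR^a\to\RR^b$ is approximated uniformly on compact sets by ReLU networks with hidden layers of width $a+b$. For $\varphi_j$ this width is at most $3n$. Locally uniform convergence of continuous maps is preserved by composition. We can therefore replace all $\varphi_j$ by such networks while changing $h_J$ by at most $\eps/4$ on $B^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Each $\U_j$ has at most $2md$ elements, all in the unit ball. Apply Proposition \ref{general} with $W=\sqrt{2\log(2md)}$.
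\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We implement the continuous stages of Appendix A in another way, again changing $h_J$ by at most $\eps/4$. Write $\mathrm{poly}$ for any quantity bounded by $(2\eps^{-1}\log(2md))^C$, and put $\Lambda=2md/\eps$. The numbers $J$, $k$, $1/\delta$, $\beta$ and $\log\Lambda$ are all $\mathrm{poly}$.

At level $j$ we have $T=2^j$ and $M\le2md/T$. So $U$ has at most $2md$ entries, and $G$ and $UG^T$ have at most $mdk$ entries each.

\emph{Replacing minimizers by iterations.} Each stage makes a bounded number of calls $\mathcal S(A,f,\mu)$. In every call, $\delta^2\le\mu\le100\delta^2$, the rows of $A$ have norm at most $2$, and $|f|_\infty\le4$. In Step 4 of Lemma \ref{key} the last bound follows from $\|\tilde y\|_\U\le1+8t$ and \eqref{step1}. The vector $f$ is always in the range of $U$, so it stays odd when earlier results are perturbed.

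Let $f$ be odd with $|f|_\infty\le5$. By \eqref{P2} with $y'=0$, the minimizer has norm at most $6/\delta$. With $t$ and $\pi$ evaluated at $f-Ay$, the Hessian of the objective is
\[
2\mu I+2A^T\pi\pi^TA+2\beta t\,A^T\big(\operatorname{diag}\pi-\pi\pi^T\big)A .
\]
For $|y|\le12/\delta$ it lies between $2\delta^2I$ and $LI$, where $L=\mathrm{poly}$. Hence the gradient iteration
\[
y\leftarrow y-\tfrac2L\big(\mu y-tA^T\pi\big),
\]
started at $0$, stays in this ball and converges with ratio $1-2\delta^2/L$.

By the lower bound on the Hessian and the implicit function theorem, $\mathcal S(A,f,\mu)$ is $\Lambda^C$-Lipschitz in $f$. The other operations are multiplications by $U$, $G$ and their transposes, products with scalars, the computation of $\rho\ge d^{-1/2}$, and division by $\rho$. These are $\Lambda^C$-Lipschitz within distance $\Lambda^{-C}$ of their exact arguments. Every path from input to output meets $O(J)$ calls and other operations. So solving each call to accuracy $\Lambda^{-CJ}$ changes $h_J$ by at most $\eps/8$. This takes $\mathrm{poly}$ iterations per call.

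\emph{Replacing gates by ReLU networks.} Each stage is now a circuit of depth $\mathrm{poly}$. It consists of linear maps with $md\cdot\mathrm{poly}$ coefficients in total, and of $md\cdot\mathrm{poly}$ scalar gates of the types $ab$, $e^a$, $1/a$, $\log a$ and $\sqrt a$. For some $R=\mathrm{poly}$, all values are bounded by $e^R$, the arguments of the exponential lie in $[-R,R]$, and the arguments of the last three types lie in $[e^{-R},e^R]$. Each layer of the circuit thus amplifies small errors by at most $e^{\mathrm{poly}}$. Evaluating every gate to accuracy $e^{-\mathrm{poly}}$ changes $h_J$ by at most a further $\eps/8$.

A product on $[-e^R,e^R]^2$ is computed to accuracy $\theta$ by a ReLU network of size $O(R+\log(1/\theta))$ \cite[Proposition 3]{Yar}. The other gates reduce to $\mathrm{poly}$ many products, as follows.
\begin{itemize}
\item For $e^a$, use a Taylor polynomial of degree $\mathrm{poly}$.
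\item For $1/a$, use $\mathrm{poly}$ many factors of $e^{-R}\prod_{i\ge0}\big(1+(1-e^{-R}a)^{2^i}\big)$.
\item For $\log a$, use the Newton iteration $y\leftarrow y-1+ae^{-y}$ from $y=R$. It decreases to within $1$ of $\log a$ in $O(R)$ steps and then converges quadratically.
\item For $\sqrt a$, use $e^{(\log a)/2}$.
\end{itemize}
Values are carried across layers by $a=\sigma(a)-\sigma(-a)$. Each $\varphi_j$ is therefore a ReLU network of depth $\mathrm{poly}$ with $md\cdot\mathrm{poly}$ nonzero parameters. Its weights are shared by all positions, and there are $J$ stages.
\end{proof}

\end{document}
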